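\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\cc}{{\mathcal C}}
\newcommand{\cd}{{\mathcal D}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\ci}{{\mathcal I}}
\newcommand{\cj}{{\mathcal J}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}

\title[Maximum entropy copula: a short proof]{A short proof for the
maximum entropy copula with given diagonal section}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{copula, entropy, diagonal section, Gibbs' inequality}
\subjclass[2020]{62H05, 60E05, 94A17}

\begin{document}

\begin{abstract}
We give a short and elementary proof of the theorem of Butucea, Delmas,
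Dutfoy and Fischer on the copula of maximum entropy with a prescribed
diagonal section. The finiteness criterion, the optimality and uniqueness
of the explicit copula, and the value of its entropy all follow from Gibbs'
inequality and the computation of one expectation. The proof treats all
dimensions and all diagonal sections at once, and uses no duality theory.
\end{abstract}

\maketitle

\section{Introduction}

Let $U=(U_1,\dots,U_d)$ be a random vector whose coordinates are uniform on
$I=[0,1]$. Its distribution function $C$ is called a copula, see
{\sc Nelsen} \cite{nelsen}, and the distribution function
$\delta(t)=C(t,\dots,t)$ of $\max(U)=\max_i U_i$ is the diagonal section of
$C$. The functions which arise in this way are described in {\sc Cuculescu
and Theodorescu} \cite{ct}. By {\sc Durante and Jaworski} \cite{dj} and
{\sc Jaworski} \cite{jaworski}, the diagonal sections of absolutely
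continuous copulas are those whose fixed points form a Lebesgue null set.

{\sc Butucea, Delmas, Dutfoy and Fischer} \cite{bddf} proved that $\delta$
is the diagonal section of a copula of finite entropy exactly when
$\log(t-\delta(t))$ is integrable. In that case they found the unique
copula of maximum entropy and computed its entropy. Their proof starts from
the duality theory of {\sc Borwein et al.} \cite{bln}, and uses a
closedness result of {\sc R\"uschendorf and Thomsen} \cite{rt} to show that
the optimal density is a product. The factors are then found by solving the
constraints, and the entropy is computed by truncating the cube and
estimating several boundary terms. A last step decomposes the problem along
the fixed points of $\delta$. The extension to order statistics in
\cite{bddf2} also relies on \cite{bln}, and the bivariate result of
{\sc Arnold et al.} \cite{amz} is deduced from \cite{bddf}. We know of no
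proof by another route.

Our aim is to prove the whole theorem by a direct verification. Set
$h(t)=t-\delta(t)$. For every copula with diagonal section $\delta$, we
have:
\begin{equation}\label{eq:cross}
\P\big(U_i\leq t<\max(U)\big)=h(t), \qquad t\in I,\ 1\leq i\leq d.
\end{equation}
We write the candidate density $c_\delta$ in terms of a rate
$\lambda=(1-\delta'/d)/h$. The only term of $\log c_\delta(U)$ which is not
plainly integrable is then $\sum_i\int_{U_i}^{\max(U)}\lambda$. When we
take its mean, \eqref{eq:cross} cancels the singular factor $1/h$ and
leaves $d-1$. It follows that $\E[\log c_\delta(U)]$ is the same explicit
number for all competitors, and Gibbs' inequality gives optimality,
uniqueness and the entropy together. The same computation with $h+\eps$ in
place of $h$ settles the case of infinite entropy. Only basic integration
theory is used.

Several ingredients are borrowed. The density $c_\delta$ is the one found
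in \cite{bddf}, and our check of its marginals is a rearrangement of the
one given there, which now allows fixed points. Its expression through a
rate parallels the formula of \cite{bddf2} for order statistics. Building a
vector by first drawing its maximum and the index of the maximum is also
the method of {\sc Ansari} \cite{ansari}, who fills in the other
coordinates by quantile couplings. The principle that a feasible density is
optimal when its logarithm has the same mean under all feasible laws is
classical, see {\sc Csisz\'ar} \cite{csiszar}. What we add is the use of
\eqref{eq:cross} and of $h+\eps$, which makes this principle apply to every
$\delta$, although the logarithms of the factors in \cite{bddf} need not be
integrable (Section \ref{sec:nonint}).

Section \ref{sec:main} contains the statements. We check in Section
\ref{sec:copula} that $c_\delta$ satisfies the constraints, compute the
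expectation in Section \ref{sec:min}, and conclude in Section
\ref{sec:proof}. Section \ref{sec:ex} has two examples. The Appendix
converts our formula for $c_\delta$ into those of \cite{bddf}.

\section{Main results}\label{sec:main}

Fix $d\geq 2$, and let $\cd$ be the set of diagonal sections of
$d$-dimensional copulas. For $\delta\in\cd$, we write $\cc^\delta$ for the
set of copulas with diagonal section $\delta$, and $\cc_0^\delta$ for those
among them which have a density. If a copula $C$ has density $c$, we set
\[
\ci(C)=\int_{I^d}c\log c,
\]
with $0\log 0=0$; otherwise we set $\ci(C)=+\infty$. The entropy of $C$ is
$-\ci(C)$, so the problem is to minimize $\ci$ on $\cc^\delta$.

As $\max(U)$ dominates $U_1$ and equals one of the $U_i$, every
$\delta\in\cd$ satisfies, for $0\leq s\leq t\leq 1$:
\begin{equation}\label{eq:diag}
0\leq\delta(t)\leq t,\qquad \delta(1)=1,\qquad
0\leq\delta(t)-\delta(s)\leq d\,(t-s).
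\end{equation}
Choose a Borel version of $\delta'$ with values in $[0,d]$, and set:
\[
h(t)=t-\delta(t),\qquad \Sigma_\delta=\{t\in I;\ h(t)=0\},\qquad
p=\delta'/d,\qquad q=1-p.
\]
Thus $h$, $p$ and $q$ take values in $[0,1]$, $h(0)=h(1)=0$, and a.e.:
\begin{equation}\label{eq:h'}
h'=q-(d-1)p=d\,q-(d-1).
\end{equation}
In particular $d\int_I q=d-1$. We consider the two functionals of
\cite{bddf}:
\[
\cj(\delta)=-\int_I\log h\in[0,+\infty],\qquad
\cg(\delta)=d\int_I(p\log p+q\log q)-(d-1).
\]
The second one is always finite. Since $p+q=1$, it equals
$\int_I\delta'\log\delta'+\int_I(d-\delta')\log(d-\delta')-d\log d-(d-1)$,
which is how it is written in \cite{bddf}.

For $\eps\geq 0$ and $0\leq s\leq t\leq 1$, we define:
\[
h_\eps=h+\eps,\qquad \lambda_\eps=\frac{q}{h_\eps},\qquad
K_\eps(s,t)=\exp\Big(-\int_s^t\lambda_\eps\Big),
\]
with the conventions $\lambda_0=0$ on $\Sigma_\delta$ and
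$\exp(-\infty)=0$. For $x\in I^d$, let:
\begin{equation}\label{eq:g}
g_\eps(x)=p(\max(x))\prod_{i:\,x_i<\max(x)}
\lambda_\eps(x_i)\,K_\eps(x_i,\max(x)).
\end{equation}
We abbreviate $\lambda=\lambda_0$ and $K=K_0$. The candidate density is
$c_\delta=g_0$.

\begin{prop}\label{prop:copula}
Assume that $\delta$ satisfies \eqref{eq:diag} and that $\Sigma_\delta$ is
a Lebesgue null set. Then there is a symmetric copula $C_\delta$ with
density $c_\delta$, and its diagonal section is $\delta$.
\end{prop}

The following is the main theorem of \cite{bddf} (Theorem 2.4 of the arXiv
version of December 2013).

\begin{theo}[Butucea, Delmas, Dutfoy and Fischer]\label{theo:main}
Let $\delta\in\cd$.
\begin{itemize}
\item[a)] If $\cj(\delta)=+\infty$, then $\ci(C)=+\infty$ for every
$C\in\cc^\delta$.
\item[b)] If $\cj(\delta)<+\infty$, then $\ci$ has exactly one minimizer on
$\cc^\delta$. It is the symmetric copula $C_\delta$ with density
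$c_\delta$, and:
\[
\ci(C_\delta)=(d-1)\cj(\delta)+\cg(\delta)<+\infty.
\]
\end{itemize}
\end{theo}

\begin{rem}\label{rem:forms}
In \cite{bddf} the density is described in two steps. If
$\Sigma_\delta=\{0,1\}$, then a.e.:
\begin{equation}\label{eq:ab}
c_\delta(x)=b(\max(x))\prod_{i:\,x_i<\max(x)}a(x_i),
\end{equation}
where
\[
a=q\,h^{-1+1/d}\,\mathrm{e}^{F},\qquad
b=p\,h^{-1+1/d}\,\mathrm{e}^{-(d-1)F},\qquad
F(t)=\frac{d-1}{d}\int_{1/2}^t\frac1h\cdot
\]
For a general null set $\Sigma_\delta$, let $(\alpha_j,\beta_j)$, $j\in J$,
be the components of $I\setminus\Sigma_\delta$, let
$\Delta_j=\beta_j-\alpha_j$ and
$\delta^j(t)=(\delta(\alpha_j+t\Delta_j)-\alpha_j)/\Delta_j$. Then a.e.:
\begin{equation}\label{eq:blocks}
c_\delta(x)=\sum_{j\in J}\Delta_j^{1-d}\,
c_{\delta^j}\Big(\frac{x_1-\alpha_j}{\Delta_j},\dots,
\frac{x_d-\alpha_j}{\Delta_j}\Big)\,\ind_{(\alpha_j,\beta_j)^d}(x).
\end{equation}
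Both formulas are derived from \eqref{eq:g} in the Appendix. (The 2013
version of \cite{bddf} prints $1/\Delta_j$ for $\Delta_j^{1-d}$. This is a
misprint when $d\geq 3$, as the total mass would be
$\sum_j\Delta_j^{d-1}$.)
\end{rem}

\section{Proof of Proposition \ref{prop:copula}}\label{sec:copula}

For $\eps>0$, the function $t\mapsto h_\eps(t)K_\eps(s,t)$ is Lipschitz on
$[s,1]$. By \eqref{eq:h'}, its derivative is a.e.
\[
\big(h'(t)-q(t)\big)K_\eps(s,t)=-(d-1)\,p(t)K_\eps(s,t).
\]
We integrate and let $\eps\downarrow0$. Since $\Sigma_\delta$ is null,
$\lambda_\eps\uparrow\lambda$ a.e., so $K_\eps\downarrow K$ and we obtain:
\begin{equation}\label{eq:key}
h(t)K(s,t)+(d-1)\int_s^t p(r)K(s,r)\rd r=h(s),\qquad 0\leq s\leq t\leq 1.
\end{equation}

Let $t\notin\Sigma_\delta$, and let $\alpha$ be the last zero of $h$ before
$t$. The function $K(\cdot,t)$ is non-decreasing, and $K(t,t)=1$. By
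\eqref{eq:key} it is at most $h(\cdot)/h(t)$, so it tends to $0$ at
$\alpha$ and vanishes on $[0,\alpha]$. On $(\alpha,t]$ it is locally
Lipschitz, with derivative $\lambda K(\cdot,t)$. Hence $K(\cdot,t)$ is the
distribution function of a law on $[0,t]$ with density
$\lambda K(\cdot,t)$.

Now draw $M$ with density $\delta'$, so that a.s. $M\notin\Sigma_\delta$,
and an independent index $N$ uniform on $\{1,\dots,d\}$. Set $X_N=M$. Given
$(M,N)$, let the $X_i$, $i\neq N$, be independent with distribution
function $K(\cdot,M)$. As $\delta'/d=p$, the vector $X$ has density
$c_\delta$, which is symmetric. Its maximum is $M$, which has distribution
function $\delta$. Finally, \eqref{eq:key} with $t=1$ gives, for $s\in I$:
\[
\P(X_i\leq s)=\P(M\leq s)+\frac{d-1}{d}\int_s^1\delta'(r)K(s,r)\rd r
=\delta(s)+h(s)=s.
\]
So the coordinates of $X$ are uniform. \qed

\section{The minimization problem}\label{sec:min}

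Let $\delta\in\cd$ and $C\in\cc_0^\delta$, and let $U$ be a random vector
with distribution function $C$ and density $c$. We make no assumption on
$\Sigma_\delta$, and $C$ need not be symmetric. We first recall Gibbs'
inequality.

\begin{lem}\label{lem:gibbs}
Let $g\geq 0$ be such that $\int_{I^d}g\leq 1$ and $\log g(U)$ is
integrable. Then $\ci(C)\geq\E[\log g(U)]$, and equality implies $c=g$ a.e.
\end{lem}

\begin{proof}
The function $c\log c-c\log g-c+g$ is non-negative and vanishes only where
$c=g$. Its integral is at most $\ci(C)-\E[\log g(U)]$.
\end{proof}

For $g=g_\eps$, this lower bound does not depend on $C$.

\begin{lem}\label{lem:mean}
Assume that $\eps>0$, or that $\eps=0$ and $\cj(\delta)<+\infty$. Then
$\log g_\eps(U)$ is integrable and:
\begin{equation}\label{eq:mean}
\E[\log g_\eps(U)]=\cg(\delta)-(d-1)\int_I\log h_\eps
+d\int_I(q-\lambda_\eps h).
\end{equation}
The last integral is non-negative, and it is zero if $\eps=0$.
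\end{lem}

\begin{proof}
In both cases $\log h_\eps$ is integrable, and in particular $h_\eps>0$
a.e. The last assertion follows, as $\lambda_\eps h=qh/h_\eps$ a.e.

The variable $M=\max(U)$ has density $\delta'$, and a.s. it equals exactly
one of the uniform variables $U_i$. Hence, for $f$ bounded and Borel:
\begin{equation}\label{eq:laws}
\E[f(M)]=d\int_I pf,\qquad
\E\Big[\sum_{i:\,U_i<M}f(U_i)\Big]=d\int_I f-d\int_I pf=d\int_I qf.
\end{equation}
These are identities between finite measures on $I$, so they extend to
functions $f$ which are integrable for $p(t)\rd t$ and for $q(t)\rd t$
respectively. By Tonelli's theorem and \eqref{eq:cross}, we also have:
\begin{equation}\label{eq:tonelli}
\E\Big[\int_{U_i}^M\lambda_\eps\Big]
=\int_I\lambda_\eps(t)\,\P(U_i\leq t<M)\rd t=\int_I\lambda_\eps h\leq 1.
\end{equation}
According to \eqref{eq:g}:
\[
\log g_\eps(U)=\log p(M)+\sum_{i:\,U_i<M}(\log q-\log h_\eps)(U_i)
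-\sum_{i=1}^d\int_{U_i}^M\lambda_\eps .
\]
Since $p\log p$ and $q\log q$ are bounded, \eqref{eq:laws} and
\eqref{eq:tonelli} show that each term is integrable and that:
\[
\E[\log g_\eps(U)]=d\int_I(p\log p+q\log q)-d\int_I q\log h_\eps
-d\int_I\lambda_\eps h.
\]
Because $d\,q=d-1+h'$ and $d\int_Iq=d-1$, this is \eqref{eq:mean} provided
that $\int_I h'\log h_\eps=0$. For $\eps>0$, this integral equals
$[h_\eps\log h_\eps-h_\eps]_0^1=0$. The case $\eps=0$ follows by dominated
convergence, as $|\log h_\eps|\leq|\log h|+\log 2$ for $\eps\leq 1$.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}\label{sec:proof}

Copulas without a density have $\ci=+\infty$, so we need only consider
$C\in\cc_0^\delta$. Let $U$ have distribution function $C$.

\smallskip
a) Let $\eps>0$. Splitting the cube according to the largest coordinate,
and using that $K_\eps(\cdot,t)$ is a primitive of
$\lambda_\eps K_\eps(\cdot,t)$, we get:
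\[
\int_{I^d}g_\eps=\int_I\delta'(t)\big(1-K_\eps(0,t)\big)^{d-1}\rd t\leq 1.
\]
Lemmas \ref{lem:gibbs} and \ref{lem:mean} therefore give:
\[
\ci(C)\geq\cg(\delta)-(d-1)\int_I\log(h+\eps).
\]
As $\eps\downarrow0$, the right-hand side tends to
$\cg(\delta)+(d-1)\cj(\delta)=+\infty$ by monotone convergence.

\smallskip
b) As $\cj(\delta)<+\infty$, the set $\Sigma_\delta$ is null, and
$C_\delta\in\cc_0^\delta$ by Proposition \ref{prop:copula}. Lemma
\ref{lem:mean} with $\eps=0$ states that, for every $C\in\cc_0^\delta$:
\[
\E[\log c_\delta(U)]=(d-1)\cj(\delta)+\cg(\delta).
\]
The choice $C=C_\delta$ shows that this number is $\ci(C_\delta)$. Lemma
\ref{lem:gibbs} with $g=c_\delta$ then gives $\ci(C)\geq\ci(C_\delta)$,
with equality only if $C=C_\delta$. \qed

\section{Examples}\label{sec:ex}

\subsection{The diagonal section $\delta(t)=t^\gamma$}
Let $1<\gamma\leq d$, so that $\cj(\delta)<+\infty$. We have
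$p(t)=\gamma t^{\gamma-1}/d$ and $K(s,t)=A(s)/A(t)$, with:
\[
\lambda(t)=\frac1t+\frac{d-\gamma}{d}\,\frac{t^{\gamma-2}}{1-t^{\gamma-1}},
\qquad
A(t)=t\,(1-t^{\gamma-1})^{-\frac{d-\gamma}{d(\gamma-1)}}.
\]
For $d=2$, formula \eqref{eq:g} returns the density computed in
\cite{bddf}. For $\gamma=d$, it gives $c_\delta=1$, the independent copula.

\subsection{Factors with non-integrable logarithms}\label{sec:nonint}
The function $\delta(t)=t-t^2(1-t)$ satisfies \eqref{eq:diag} for every
$d\geq2$, and $\cj(\delta)<+\infty$. As $t\downarrow0$, we have
$F(t)\sim-(d-1)/(d\,t)$ and $\delta'(t)\to1$. So neither $\log a(U_i)$ nor
$\log b(\max(U))$ is integrable, and the mean of $\log c_\delta(U)$ cannot
be computed factor by factor in \eqref{eq:ab}. This is why we keep
$\int_{U_i}^M\lambda$ in one piece in \eqref{eq:tonelli}.

\section{Appendix - The two expressions of $c_\delta$}

We check the formulas of Remark \ref{rem:forms}. If
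$\Sigma_\delta=\{0,1\}$, set $A=h^{1/d}\mathrm{e}^F$ on $(0,1)$. By
\eqref{eq:h'}, a.e. $(\log A)'=(h'+d-1)/(d\,h)=\lambda$, so
$K(s,t)=A(s)/A(t)$. Since $a=\lambda A$ and $b=pA^{1-d}$, formula
\eqref{eq:g} with $\eps=0$ is \eqref{eq:ab}.

Now let $\Sigma_\delta$ be any null set, and let $x$ have no coordinate in
$\Sigma_\delta$. If $x$ lies in none of the cubes $(\alpha_j,\beta_j)^d$,
then $x_i<z<\max(x)$ for some $i$ and some $z\in\Sigma_\delta$. By
\eqref{eq:key}, $K(x_i,\max(x))\leq K(z,\max(x))=0$, so $c_\delta(x)=0$. On
$(\alpha_j,\beta_j)^d$, the change of variable which takes $\delta$ to
$\delta^j$ preserves $p$ and $q$ and divides $h$ by $\Delta_j$. It thus
preserves $K$ and multiplies each of the $d-1$ factors $\lambda$ by
$\Delta_j$. This gives \eqref{eq:blocks}.

\end{document}
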